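# Synchronization of rotation matrices under unbiased noise: the QR-factorization controller inherits the coherence of linear consensus on balanced digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agents that synchronize $k\le d-1$ columns of their $d\times d$ rotation matrices while their relative measurements and their actuations are persistently disturbed. They run the QR-factorization controller of Thunberg, Markdahl and Gonçalves in discrete time and exchange its auxiliary variables exactly. The digraph is strongly connected, with lazy doubly stochastic weights. The errors are independent and unbiased, with fourth moments at most $\sigma^4$, and the sensor errors satisfy a nondegeneracy condition that the agents can enforce themselves. We prove that, from every initial state, the mean square disagreement of any two agents becomes and remains at most $C\sigma^2\mathcal H$. Here $\mathcal H$ is the largest nodal variance of linear consensus with the same or the transposed weights, and $C$ depends only on $d$ and the nondegeneracy constant. We then construct directed weights with bounded $\mathcal H$ on cylindrical grids of circumference $L$ and width between $\exp(O(\sqrt{\log L}))$ and $L$. On these planar networks, under weak Gaussian sensor noise and Langevin actuator noise, the controller maintains long-range order and is optimal up to a size-independent factor. For widths $o(\log L)$, no controller maintains long-range order.

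## 1 Introduction

The subject of this paper is a large network of agents with states in $\mathsf{SO}(d)$ and no common reference frame. Each agent measures $k$ columns of its rotations relative to its neighbors, and the task is to align those columns across the network. The case $k=1$ is synchronization on the sphere, and $k=d-1$ is synchronization of whole rotations. Neither the measurements nor the actuations are exact. We ask whether a fixed level of noise can be tolerated, from any initial state and for all time, however many agents there are.

Much is known without noise. Gradient protocols synchronize almost globally on all connected undirected graphs when $k\le d-2$ [1,2,3]. They can fail on multiply connected manifolds such as $\mathsf{SO}(d)$ [4], and the projected consensus iteration can fail on spheres over strongly connected digraphs [5]. Auxiliary variables that obey a linear consensus protocol avoid these obstacles [6,7]. Thunberg, Markdahl and Gonçalves [8] implement such a protocol from only $k$ measured columns, by treating the columns and the auxiliary variables as the two factors of a QR-factorization. They obtain almost global convergence on quasi-strongly connected graphs. None of these results provides a noise margin that is uniform in the size of the network.

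For linear consensus, the effect of noise is measured by the steady-state variance known as *coherence* [9,10]. With spatially invariant local feedback, static or first-order dynamic, it is bounded only on lattices of dimension three or more [10,11]. Scalar protocols with multiplicative noise are studied in [12]. Dimension three is also the threshold for long-range order of equilibrium spin systems on spheres [13,14]. Two works are closest to our question. Abbe et al. [15] estimate fixed rotations from one set of noisy relative measurements. They show that this is possible at low noise on grids of dimension at least three, and impossible for $\mathsf{SO}(2)$ on the planar grid. Nakano, Minami and Sasa [16] argue, by linearization and simulation, that a shear flow produces long-range order in a planar $O(2)$ model.

Our main result, Proposition 1, transfers coherence bounds from linear consensus to the full nonlinear problem. For lazy doubly stochastic weights and independent, unbiased, nondegenerate noise, the disagreement under the discrete-time version of the controller in [8] is at most a constant times the linear variance. The constant involves neither the number of agents nor the spectral gap, and no initial states are excluded. To our knowledge, this is the first bound of its kind for a distributed controller on $\mathsf{SO}(d)$ or on Stiefel manifolds. Proposition 2 supplies weights with which the bound gives long-range order on planar grids, including very thin ones. Proposition 3 gives lower bounds for all controllers under a standard noise model.

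## 2 Preliminaries

Fix $d\ge2$ and $1\le k\le d-1$. Let $I_{d,k}=[I_k,0]^T\in\mathbb R^{d\times k}$, and let $\mathcal R^+(k)$ be the group of upper triangular $k\times k$ matrices with positive diagonal. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean or Frobenius norm and inner product.

There are $n\ge2$ agents. At time $t=0,1,\dots$, agent $i$ has rotation $Q_i(t)\in\mathsf{SO}(d)$, and $Q_i(t,k)=Q_i(t)I_{d,k}$. The interaction graph is given by a nonnegative matrix $P=(p_{ij})$, with an edge $(i,j)$ when $p_{ij}>0$. We put $J=\frac1n\mathbf 1\mathbf 1^T$. An $n\times n$ matrix acts on stacked matrices $Z=[Z_1^T,\dots,Z_n^T]^T\in\mathbb R^{nd\times k}$ through its Kronecker product with $I_d$, which we do not write out.

**Assumption 1 (Connectivity).** The graph is strongly connected, $P$ is doubly stochastic, and $p_{ii}\ge3/4$ for all $i$.

Every strongly connected digraph carries such weights: subtract a small multiple of a weight-balanced Laplacian from $I$. We define

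$$\mathcal H=\max_i\max\Big\{\sum_{t\ge0}\|(P^t-J)e_i\|^2,\ \sum_{t\ge0}\|(P^t-J)^Te_i\|^2\Big\}.$$

This is the largest steady-state variance of a node's deviation from the average, when the linear protocol with matrix $P$ or $P^T$ is driven by independent unit white noises. It satisfies $1/2\le\mathcal H<\infty$.

Suppose that $P$ is symmetric, and let $\mathsf R_{ij}$ be the effective resistances for the conductances $p_{ij}$. Then $P\succeq0$, so $\sum_t(P^t-J)^2\preceq(I-P)^\dagger$. Also $\frac1n\sum_j\mathsf R_{ij}=(I-P)^\dagger_{ii}+\frac1n\operatorname{tr}(I-P)^\dagger$. Hence, for symmetric weights,

$$\mathcal H\le\max_{i,j}\mathsf R_{ij}.\tag{1}$$

**Assumption 2 (Dynamics).** At time $t$, agent $i$ obtains

$$\hat Q_{ij}(t,k)=Q_i^T(t)Q_j(t,k)+N_{ij}(t)$$

for every $j$ with $p_{ij}>0$. It then commands a rotation $U_i(t)\in\mathsf{SO}(d)$ in its body frame, which is executed with an error $\Xi_i(t)\in\mathsf{SO}(d)$:

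$$Q_i(t+1)=Q_i(t)U_i(t)\Xi_i(t).$$

For $j=i$ no sensor is involved, and $N_{ii}$ is either zero or generated by the agent. The *past* at time $t$ consists of the initial state and all errors before time $t$. We write $\mathbb E_t$ for the expectation given the past, and $\|Y\|_{L^4}=(\mathbb E_t\|Y\|^4)^{1/4}$.

**Assumption 3 (Noise).** There are constants $\sigma,\nu\in(0,1]$ and $\alpha>0$ such that, given the past, the errors $N_{ij}(t)$ and $\Xi_i(t)$ are mutually independent and satisfy the following.

(a) $\mathbb E_tN_{ij}=0$ and $\mathbb E_t\Xi_i=\alpha I_d$.

(b) $\|N_{ij}\|_{L^4}\le\sigma$ and $\|\alpha^{-1}\Xi_i-I_d\|_{L^4}\le\sigma$.

(c) For each $i$, some $N_{ij}$ has a Lebesgue density. For each $j$, there is an $i$ such that $p_{ij}^2\,\mathbb E_t(x^TN_{ij}y)^2\ge\nu\sigma^2$ for all unit vectors $x,y$.

The laws of the errors may depend on time and on the state. Agents that know $\sigma$ can always enforce (c), with $\nu=9/(32dk)$, by giving $N_{ii}$ independent centered Gaussian entries of variance $\sigma^2/(2dk)$.

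## 3 Problem formulation

Persistent actuator errors rule out exact synchronization. We therefore ask for an accuracy that does not deteriorate as the network grows.

**Problem 1.** Given a family of networks of unbounded size, construct the $U_i(t)$ from the measurements of agent $i$ and from variables communicated by its neighbors, so that

$$\sup\ \max_{i,j}\ \limsup_{t\to\infty}\ \mathbb E\|Q_i(t,k)-Q_j(t,k)\|^2\longrightarrow0\quad\text{as }\sigma\to0.$$

The supremum is over all networks in the family and all initial states.

For two independent uniformly distributed rotations, the expectation equals $2k$. The maximum includes arbitrarily distant pairs, so a solution of Problem 1 has long-range order at a fixed positive noise level.

## 4 The control algorithm

Algorithm 1 is the discrete-time form of the controller in [8]. It uses neither $\alpha$ nor $\sigma$.

> **Algorithm 1.**
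>
> **Initialization:** any $Q_i(0)\in\mathsf{SO}(d)$ and any $R_i(0)\in\mathcal R^+(k)$.
>
> **Inputs to agent $i$ at time $t$:** $\hat Q_{ij}(t,k)$ and $R_j(t)$, for all $j$ with $p_{ij}>0$.
>
> **Controller:** compute $U_i(t)\in\mathsf{SO}(d)$ and $R_i(t+1)\in\mathcal R^+(k)$ from the QR-factorization
> $$\sum_jp_{ij}\hat Q_{ij}(t,k)R_j(t)=U_i(t)I_{d,k}R_i(t+1).\tag{2}$$
> The last $d-k$ columns of $U_i(t)$ are obtained from the first $k$ by any measurable rule.

By Assumption 3(c) and induction, the left-hand side of (2) has a density. It therefore has full column rank at all times, almost surely. Since $k<d$, its orthonormal factor can be completed to a rotation.

As in [8], we multiply the two factors. Let $Z_i(t)=\alpha^{-t}Q_i(t,k)R_i(t)$ and

$$\xi_i^{\rm s}=\alpha^{-t}Q_i\sum_jp_{ij}N_{ij}R_j,\qquad\Omega_i=Q_iU_i(\alpha^{-1}\Xi_i-I_d)(Q_iU_i)^T,$$

with all quantities taken at time $t$. Equation (2) and Assumption 2 give $Z_i(t+1)=(I_d+\Omega_i)((PZ)_i+\xi_i^{\rm s})$. This is the following system.

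**Dynamical system 1.**

$$Z(t+1)=PZ(t)+\xi(t),\qquad\xi_i=\xi_i^{\rm s}+\Omega_i\big((PZ)_i+\xi_i^{\rm s}\big).\tag{3}$$

The matrix $Q_i(t,k)$ is the orthonormal QR-factor of $Z_i(t)A$ for every $A\in\mathcal R^+(k)$. This invariance allows us to orthonormalize the columns of $Z(t)$ whenever we wish.

## 5 Convergence results for Algorithm 1

In this section, $c$ and $C$ denote positive constants that depend only on $d$ and $\nu$ and may change from line to line. The following is our main result.

**Proposition 1.** *Let Assumptions 1–3 hold and let the agents run Algorithm 1. For every initial state, all agents $i,j$, and all $t\ge Cn\mathcal H\log(2/\sigma)$,*

$$\mathbb E\|Q_i(t,k)-Q_j(t,k)\|^2\le C\sigma^2\mathcal H.$$

Thus Algorithm 1 solves Problem 1 on every family that satisfies the assumptions with $\mathcal H$ and $1/\nu$ bounded. By (1), $\mathcal H$ is bounded for symmetric weights of bounded effective resistance. Examples are uniformly weighted tori of any fixed dimension at least three, and expanders of bounded degree.

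The difficulty is that the noise in (3) is proportional to the state. The average of the $Z_i$ wanders and can come close to losing rank. The entries have both signs, so Perron–Frobenius theory does not apply, and $\sigma^2$ may greatly exceed the spectral gap of $P$. A second moment computation, of the kind used in [15] and for directed polymers [17], controls a limited time window after a nearly synchronized start (Lemma 4). The main step is to show that the system reaches such states and then spends most of its time there (Lemma 3). We prove four lemmas and then the proposition.

**Lemma 1.** *Given the past, the $\xi_i(t)$ are independent and centered. Write $Z=Z(t)$. For any matrix $A$ with $k$ rows, any unit vector $x\in\mathbb R^d$ and any $y\in\mathbb R^k$, all determined by the past:*

1. $\|\xi_iA\|_{L^4}^2\le9\sigma^2\sum_jp_{ij}\|Z_jA\|^2$;
2. $\|M^{1/2}\xi A\|_{L^4}^2\le16\sigma^2(\max_iM_{ii})\|ZA\|^2$ *for every $n\times n$ matrix $M\succeq0$;*
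3. $\mathbb E_t(x^T\sum_i\xi_iy)^2\ge\nu\sigma^2\|Zy\|^2$.

*Proof.* The matrix $\xi_i$ depends only on the past and on the errors of agent $i$. Given also the sensor errors, $\Omega_i$ has mean zero. This proves the first assertion.

*(1)* Put $b=\sum_jp_{ij}\|Z_jA\|$. Since $\alpha^{-t}\|R_jA\|=\|Z_jA\|$, we have $\|\xi_i^{\rm s}A\|_{L^4}\le\sigma b$. The norm $\|\Omega_i\|$ is independent of the sensor errors, so $\|\xi_iA\|_{L^4}\le\sigma b+\sigma(1+\sigma)b\le3\sigma b$. Now apply Jensen's inequality to $b^2$.

*(2)* For independent centered vectors $Y_i$, expanding the fourth power gives $\mathbb E_t\|\sum_iY_i\|^4\le3(\sum_i\|Y_i\|_{L^4}^2)^2$. Take $Y_i=(M^{1/2}e_i)\otimes(\xi_iA)$, and use part 1 and $\sum_ip_{ij}=1$.

*(3)* By conditional Jensen, replacing $\xi_i$ by $\xi_i^{\rm s}$ does not increase the left-hand side. It then equals $\sum_{i,j}p_{ij}^2\,\mathbb E_t(x^TQ_iN_{ij}\alpha^{-t}R_jy)^2$. Apply Assumption 3(c) for each $j$. ∎

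We now construct a Lyapunov function. Put

$$\eta=\sigma^2\mathcal H,\qquad\tau=n\mathcal H\ge1,\qquad X=\sum_{t\ge0}(P^t-J)^T(P^t-J).$$

Then $X-P^TXP=I-J$, $XJ=0$ and $\operatorname{tr}X\le\tau$. Hence $I-J\preceq X\preceq\tau(I-J)$. For $0<\theta\le1$, let $M_\theta=\theta X+\tau J$. It follows that

$$I\preceq M_1\preceq\tau I,\qquad\theta M_1\preceq M_\theta\preceq M_1,\qquad(M_\theta)_{ii}\le2\mathcal H,\qquad M_\theta-P^TM_\theta P=\theta(I-J).\tag{4}$$

For $Z$ of full column rank, define

$$F(Z)=\log\frac{\det(Z^TM_1Z)}{\det(Z^TM_\theta Z)},\qquad\delta(Z)=\operatorname{tr}\big[(Z^TZ)^{-1}Z^T(I-J)Z\big].$$

Both are unchanged when $Z$ is multiplied on the right by an invertible matrix. The matrix in square brackets has eigenvalues in $[0,1]$, so $0\le\delta\le k$. Using (4) and $M_\theta\succeq\tau J$, we obtain

$$0\le F\le k\log(1/\theta),\qquad e^{-F}\ge\frac{\det(Z^TJZ)}{\det(Z^TZ)}\ge1-\delta.\tag{5}$$

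The next lemma is a second-order upper bound that remains valid for large increments.

**Lemma 2.** *Suppose that $Y^TM_1Y=I_k$ and that $Y+\xi$ has full column rank. Let $S=Y^TM_\theta Y$ and*

$$\Phi=M_1^{1/2}Y,\quad\phi=M_1^{1/2}\xi,\quad\Psi=M_\theta^{1/2}YS^{-1/2},\quad\psi=M_\theta^{1/2}\xi S^{-1/2}.$$

*Put $D=F(Y+\xi)-F(Y)$, $r=\theta^{-1/2}\|\phi\|$ and*

$$q=\|(I-\Psi\Psi^T)\psi\|^2-\operatorname{tr}\big[(\Psi^T\psi)^2\big].$$

*Then, for $0<\gamma\le1/(4k)$,*

$$\frac{e^{\gamma D}-1}{\gamma}\le2\langle\Phi,\phi\rangle-2\langle\Psi,\psi\rangle+\|\phi\|^2-q+C(\gamma+r)(\|\phi\|^2+\|\psi\|^2).\tag{6}$$

*Proof.* The matrices $\Phi$ and $\Psi$ have orthonormal columns. By (4), $\|\phi\|$ and $\|\psi\|$ are at most $r$. Moreover,

$$D=\log\det\big[(\Phi+\phi)^T(\Phi+\phi)\big]-\log\det\big[(\Psi+\psi)^T(\Psi+\psi)\big].$$

Suppose first that $\|\phi\|,\|\psi\|\le1/5$. By concavity, the first logarithm is at most $2\langle\Phi,\phi\rangle+\|\phi\|^2$. By Taylor expansion, the second equals

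$$2\langle\Psi,\psi\rangle+\|\psi\|^2-\tfrac12\|\Psi^T\psi+\psi^T\Psi\|^2+O(\|\psi\|^3)=2\langle\Psi,\psi\rangle+q+O(r\|\psi\|^2).$$

Also $|D|\le C(\|\phi\|+\|\psi\|)$, and hence $(e^{\gamma D}-1)/\gamma\le D+C\gamma D^2$. This gives (6).

In the remaining case, $r\ge1/5$ and $\|\phi\|^2+\|\psi\|^2\ge1/25$. We claim that $e^D\le(1+2r)^{4k}$. If $\|\phi\|\ge1/2$, then (5) gives $e^D\le\theta^{-k}\le(2r)^{2k}$. If $\|\phi\|<1/2$, then $\|M_\theta^{1/2}(Y+\xi)y\|\ge\frac12\sqrt\theta\|y\|$ for all $y$. Consequently,

$$\|M_\theta^{1/2}Yy\|\le(1+2r)\|M_\theta^{1/2}(Y+\xi)y\|,\qquad\|M_1^{1/2}(Y+\xi)y\|\le(1+r)\|y\|.$$

Taking determinants of the corresponding quadratic forms proves the claim.

Since $4k\gamma\le1$, the left-hand side of (6) is therefore at most $8kr$. This number, and the absolute values of the first four terms on the right, are all at most $Cr(\|\phi\|^2+\|\psi\|^2)$. ∎

**Lemma 3.** *There are constants $K\ge1$, $\gamma\in(0,1/(4k)]$ and $\eta_0>0$, depending only on $d$ and $\nu$, with the following property. Let $\eta\le\eta_0$ and $\theta=K\eta$. Then $\theta\le1/2$, and the processes $V(t)=e^{\gamma F(Z(t))}-1$ and $\delta(t)=\delta(Z(t))$ satisfy*

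$$\mathbb E_tV(t+1)\le V(t)-\frac c\tau\big(V(t)+\delta(t)\big)+\frac{C\eta}\tau.\tag{7}$$

*Proof.* We assume $\theta=K\eta\le1/2$ and choose $K,\gamma,\eta_0$ in the last step. Until then, no constant depends on them.

**1) Coordinates.** Let $Z=Z(t)$ and $Y=PZ$. We have $P=\frac34I+\frac14P'$ with $P'$ doubly stochastic, so $\|Pz\|\ge\frac12\|z\|$ for all $z$. Multiply $Z$ and $\xi$ on the right by a common invertible matrix, determined by the past, so that

$$Y^TM_1Y=I_k,\qquad\tau Y^TJY=\operatorname{diag}(u_1,\dots,u_k),\quad u_l\in[0,1].$$

This changes neither $F$, nor $\delta$, nor the estimates of Lemma 1. In the notation of Lemma 2, $S=\operatorname{diag}(s_l)$ with $s_l=u_l+\theta(1-u_l)$.

Let $G=Z^T(I-J)Z$ and $g_l=G_{ll}$. By (4),

$$Z^TM_1Z=I+G,\qquad Z^TM_\theta Z=S+\theta G,\qquad G\preceq Z^TZ,\qquad\tau^{-1}I\preceq Z^TZ\preceq4I.$$

In particular,

$$\delta(t)\le\tau\sum_lg_l.\tag{8}$$

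Define $\beta_l=u_l/s_l\in[0,1]$ and $\omega_l=\eta\|Ze_l\|^2/s_l$. Note that $s_l\le\beta_l+\theta$. Since $\|Ze_l\|^2=g_l+u_l/\tau$ and $1-\beta_l\le\theta/s_l\le1$,

$$\frac{(1-\beta_l)g_l}K\le\omega_l\le\frac{g_l}K+\frac\eta\tau.\tag{9}$$

We will see that averaging decreases $F$ through the columns with large $\beta_l$, and that the noise does so through the columns with small $\beta_l$.

**2) The averaging.** By concavity of $\log\det$,

$$\begin{aligned}F(Z)-F(Y)&=\log\det(I+G)-\log\det(I+\theta G^{1/2}S^{-1}G^{1/2})\\&\ge\operatorname{tr}\big[(I+G)^{-1}G^{1/2}(I-\theta S^{-1})G^{1/2}\big].\end{aligned}$$

Here $(I+G)^{-1}\succeq I/5$ and $1-\theta/s_l=(1-\theta)\beta_l$. Therefore

$$F(Z)-F(Y)\ge\frac1{10}\sum_l\beta_lg_l.\tag{10}$$

**3) The noise.** Let $\phi_l,\psi_l,\Psi_l$ denote the columns of $\phi,\psi,\Psi$. Lemma 1(2) and (4) give

$$\|\psi_l\|_{L^4}^2\le32\omega_l,\qquad\|\phi_l\|_{L^4}^2\le32s_l\omega_l\le128\eta.\tag{11}$$

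We take expectations in (6). The two linear terms vanish, and $\mathbb E_t\|\phi\|^2\le32\sum_l(\beta_l+\theta)\omega_l$. Since $\mathbb E_tr^2\le128k/K$, the Cauchy–Schwarz inequality bounds the expectation of the last term by $C(\gamma+K^{-1/2})\sum_l\omega_l$. It remains to bound $\mathbb E_tq$ from below.

Because $k\le d-1$, some unit vector $x\in\mathbb R^d$ is orthogonal to all columns of $\sum_iY_i$. The unit vector $\bar x=n^{-1/2}\mathbf 1\otimes x$ satisfies $M_\theta^{1/2}\bar x=\sqrt\tau\,\bar x$, and so $\Psi^T\bar x=0$. By Lemma 1(3),

$$\mathbb E_t\|(I-\Psi\Psi^T)\psi_l\|^2\ge\mathbb E_t(\bar x^T\psi_l)^2=\frac\tau{ns_l}\,\mathbb E_t\Big(x^T\sum_i\xi_ie_l\Big)^2\ge\nu\omega_l.$$

Next let $b_{ml}=\langle\Psi_m,\psi_l\rangle$. We have $\|J\Psi_m\|^2=\beta_m$ and

$$\|(I-J)\psi_l\|^2=(\theta/s_l)\|X^{1/2}\xi e_l\|^2\le\|\phi_l\|^2.$$

Hence $|b_{ml}|\le\sqrt{\beta_m}\|\psi_l\|+\|\phi_l\|$, and (11) yields $\mathbb E_tb_{ml}^2\le64(\beta_m+\beta_l+\theta)\omega_l$. By the inequalities of Cauchy–Schwarz and Young,

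$$\mathbb E_t\operatorname{tr}\big[(\Psi^T\psi)^2\big]=\sum_{l,m}\mathbb E_tb_{ml}b_{lm}\le64\sum_{l,m}(\beta_l+\beta_m+\theta)\sqrt{\omega_l\omega_m}\le\sum_l\Big(\frac\nu2+C\theta+C\beta_l\Big)\omega_l.$$

Altogether, for a constant $C_1=C_1(d,\nu)\ge1$,

$$\mathbb E_te^{\gamma D}\le1+\gamma\sum_l\Big(-\frac\nu2+C_1\big(\gamma+K^{-1/2}+\theta+\beta_l\big)\Big)\omega_l.\tag{12}$$

**4) Conclusion.** Choose $\gamma\le1/(4d)$ small and $K\ge20C_1$ large, and then $\eta_0$ small, so that $C_1(\gamma+K^{-1/2}+K\eta_0)\le\nu/4$. This also ensures $\theta\le1/2$. Combining (10) and (12), and then using (9), gives

$$\begin{aligned}\frac1\gamma\log\frac{1+\mathbb E_tV(t+1)}{1+V(t)}&\le\sum_l\Big(-\frac{\beta_lg_l}{10}-\frac{\nu\omega_l}4+C_1\beta_l\omega_l\Big)\\&\le-\sum_l\Big(\frac{\beta_l}{20}+\frac{\nu(1-\beta_l)}{4K}\Big)g_l+\frac{kC_1\eta}\tau.\end{aligned}$$

By (8), this is at most $(-c\delta(t)+C\eta)/\tau$. Both $\delta(t)/\tau$ and $\eta/\tau$ are bounded, so exponentiation gives

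$$\mathbb E_tV(t+1)\le V(t)+\big(1+V(t)\big)\frac{-c\delta(t)+C\eta}\tau.$$

Put $W=(1+V(t))\delta(t)$, so that $W\ge\delta(t)$. By (5), $(1+V(t))^{-1}\ge1-\delta(t)$, which means that $W\ge V(t)$. The increment above is therefore at most $(-cW+C\eta+C\eta W)/\tau$. Decreasing $\eta_0$ so that $C\eta_0\le c/2$ proves (7). ∎

The quantity $\delta$ is an average over the agents. The last lemma passes to individual agents.

**Lemma 4.** *Let $\eta\le1/108$ and $T=\lceil\tau\rceil$. There are numbers $f_i(r)\ge0$, $0\le r<T$, with $\frac1T\sum_rf_i(r)\le C$ for each $i$, such that for all $s\ge0$ and all $i,j,r$,*

$$\mathbb E\|Q_i(s+r,k)-Q_j(s+r,k)\|^2\le\big(f_i(r)+f_j(r)\big)\big(\mathbb E\delta(s)+\eta\big).$$

*Proof.* Condition on the past at time $s$. Multiply the trajectory on the right by the element of $\mathcal R^+(k)$ that makes $Z(s)^TZ(s)=nI_k$. Let $\bar Z=\frac1n\sum_iZ_i(s)$. Then

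$$\sum_i\|Z_i(s)-\bar Z\|^2=n\delta(s),\qquad(1-\delta(s))I_k\preceq\bar Z^T\bar Z\preceq I_k.$$

Define $a_i(r)=\mathbb E_s\|Z_i(s+r)-\bar Z\|^2$ and $h_i(r)=n\|(P^r-J)^Te_i\|^2$. By (3),

$$Z_i(s+r)-\bar Z=\sum_j(P^r-J)_{ij}(Z_j(s)-\bar Z)+\sum_{m<r}\sum_j(P^{r-1-m})_{ij}\,\xi_j(s+m).$$

The noise terms are centered and mutually uncorrelated. Lemma 1(1) therefore gives the entrywise inequality $a\le\delta(s)h+\mathcal K(k\mathbf 1+a)$, where

$$(\mathcal Ka)_i(r)=18\sigma^2\sum_{m<r}\sum_{j,l}\big[(P^{r-1-m})_{ij}\big]^2p_{jl}\,a_l(m).$$

In the norm $\|a\|_*=\max_i\frac1T\sum_{r<T}|a_i(r)|$, we have $\|h\|_*\le1$. The nonnegative operator $\mathcal K$ has norm at most

$$18\sigma^2\max_i\sum_{r<T}\sum_j\big[(P^r)_{ij}\big]^2\le18\sigma^2(\mathcal H+T/n)\le54\eta\le\tfrac12.$$

It follows that $a\le(\delta(s)+\eta)f^0$, where $f^0=(I-\mathcal K)^{-1}(h+k\eta^{-1}\mathcal K\mathbf 1)$. This array is deterministic, does not depend on $s$, and satisfies $\|f^0\|_*\le C$.

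Suppose that $\delta(s)\le1/2$. Then $\bar Z$ lies in a fixed compact set of matrices of full column rank. The map $\mathcal Q$ that returns the orthonormal QR-factor is smooth and bounded on the matrices of full column rank. Hence $\|\mathcal Q(B)-\mathcal Q(\bar Z)\|\le C\|B-\bar Z\|$ for every such matrix $B$, and

$$\mathbb E_s\|Q_i(s+r,k)-Q_j(s+r,k)\|^2\le C\big(a_i(r)+a_j(r)\big).$$

If $\delta(s)>1/2$, the left-hand side is at most $4k\le8k\delta(s)$. The lemma follows with $f=C(\mathbf 1+f^0)$. ∎

*Proof of Proposition 1.* If $\eta>\min\{\eta_0,1/108\}$, the trivial bound $4k$ suffices. Otherwise Lemmas 3 and 4 apply.

By (5), every initial state satisfies $V(0)\le\theta^{-k\gamma}\le1/\theta\le2/\sigma^2$. Iterating (7), in which we may take $c\le1$, gives

$$\mathbb EV(s)\le2\sigma^{-2}e^{-cs/\tau}+C\eta.$$

Since $\eta\ge\sigma^2/2$, we have $\mathbb EV(s)\le C\eta$ for all $s\ge s_0:=C\tau\log(2/\sigma)$.

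Let $t\ge s_0+T$. Summing the expectation of (7) over the times $t-T+1,\dots,t$ and using $V\ge0$, we obtain

$$\frac1T\sum_{r<T}\mathbb E\delta(t-r)\le C\eta.$$

A nonnegative sequence exceeds three times its average at fewer than a third of its indices. So there is an $r<T$ for which both $\mathbb E\delta(t-r)\le C\eta$ and $f_i(r)+f_j(r)\le C$. Lemma 4 with $s=t-r$ completes the proof. ∎

**Remark 1.** In [8], the restriction $k\le d-1$ lets almost every trajectory avoid the rank-deficient matrices. In Lemma 3 it provides the direction $x$, along which the noise restores the rank of the network average. This is why no initial states have to be excluded.

**Remark 2.** The $R_i(t)$ need not remain bounded or well conditioned. A common right factor in $\mathcal R^+(k)$ has no effect on the rotations, and the proof does not control it.

## 6 Illustrative example: planar networks

Consider the nearest-neighbor grid on the cylinder $\mathbb Z_L\times\{0,\dots,w-1\}$, with $L\ge3$. It is a planar graph, and for $w=1$ it is a ring. We call the first coordinate horizontal.

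By *standard noise of level $\varepsilon$* we mean the following, with all errors independent. For neighbors $i\ne j$, the entries of $N_{ij}$ are independent $\mathcal N(0,\varepsilon^2)$ variables, and $N_{ii}=0$. The $\Xi_i$ have the Langevin density, proportional to $\exp(\operatorname{tr}\Xi/\varepsilon^2)$, with respect to Haar measure.

This density is invariant under conjugation by $\mathsf O(d)$, so $\mathbb E\Xi_i=\alpha I_d$. It is also proportional to $\exp(-\|\Xi-I\|^2/2\varepsilon^2)$. Laplace's method then gives $\mathbb E\|\Xi_i-I\|^4=O(\varepsilon^4)$ and $1-\alpha\asymp\varepsilon^2$. Thus, for small $\varepsilon$ and horizontal weights at least $1/80$, Assumption 3 holds with $\sigma/\varepsilon$ and $\nu$ depending only on $d$.

**Proposition 2.** *Let $w\ge2$, $m=\lfloor\log_2w\rfloor$ and $w\le L\le2^{m^2/5}w$. The grid carries weights that satisfy Assumption 1, are at least $1/80$ on horizontal edges, and have $\mathcal H$ bounded by an absolute constant.*

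The hypothesis holds when $w=L$, and whenever $2^{1+\sqrt{5\log_2L}}\le w\le L$.

In the next statement, a *controller* may choose all the $U_i(t)$ as measurable functions of the initial state, an independent random seed, and all measurements in the network up to time $t$.

**Proposition 3.** *Under standard noise on any cylinder, every controller satisfies*

$$\mathbb E\|Q_i(t,k)-Q_j(t,k)\|^2\ge2k(1-\alpha^2)\qquad(i\ne j,\ t\ge1).$$

*If both $t$ and the horizontal distance between $i$ and $j$ are at least an integer $r\ge2$, then also*

$$\mathbb E\|Q_i(t,k)-Q_j(t,k)\|^2\ge2k-C\sqrt{\frac w{\varepsilon^2\log r}},$$

*where $C$ depends only on $d$.*

Together with Proposition 1, these give the following.

**Corollary 1.** *Consider standard noise of level $\varepsilon\le\varepsilon_0(d)$. On the grids of Proposition 2, with the weights given there, Algorithm 1 achieves*

$$\max_{i,j}\mathbb E\|Q_i(t,k)-Q_j(t,k)\|^2\le C\varepsilon^2\quad\text{for all }t\ge Cn\log(2/\varepsilon)$$

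*from every initial state, with $C=C(d)$. No controller improves on this accuracy by more than a factor depending on $d$. On a family of cylinders with $L\to\infty$ and $w=o(\log L)$, Problem 1 has no solution.*

The weights in Proposition 2 form a shear flow with bounded velocity. That layered flows speed up spreading in the plane goes back to Matheron and de Marsily [18]; see also [16,19]. The passage from a resolvent bound to decay, in step 3 below, is a discrete-time version of an argument of Wei [20].

*Proof of Proposition 2.* In this proof all constants are absolute.

**1) The weights.** For $0\le j\le m$, call the fibers of $y\mapsto\lfloor2^{m-j}y/w\rfloor$ on $\{0,\dots,w-1\}$ the *$j$-blocks*. Each is an interval with between $2^j$ and $2^{j+1}$ points. Let $\Pi_j$ denote averaging over the $j$-blocks.

For $j<m$, each $(j+1)$-block consists of two $j$-blocks, say of sizes $n_1$ and $n_2$. Let $h_j$ equal $\sqrt{n_2/n_1}$ on the first and $-\sqrt{n_1/n_2}$ on the second. Then $|h_j|\le\sqrt2$, and $\Pi_{j+1}(h_jh_l)$ equals $1$ for $l=j$ and $0$ otherwise. Put $v=\frac13\sum_{j<m}(j+1)^{-2}h_j$. We have

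$$|v|\le\frac45,\qquad\Pi_{j+1}h_j=0,\qquad\Pi_{j+1}(h_jv)=\frac1{3(j+1)^2}.\tag{13}$$

Let $a=m^{-2}\log_2(L/w)\in[0,1/5]$ and $\rho_j=2^{j+aj^2}$, so that $L/2<\rho_m\le L$. The *level* of $\{y,y+1\}$ is the largest $l$ for which these points lie in different $l$-blocks, or $0$ if there is none. We assign the weights as follows.

- A vertical edge of level $l$ has weight $(l+1)^2/(36\rho_l)\le1/16$ in both directions.
- The edge from $(x,y)$ to $(x\pm1,y)$ has weight $(1\pm v(y))/16\ge1/80$.
- The remaining weight is placed on the diagonal.

Assumption 1 holds. The reflection $x\mapsto-x$ exchanges $P$ and $P^T$, so it suffices to bound one of the two sums that define $\mathcal H$.

The Fourier transform in $x$ splits $P$ into the contractions

$$P_\kappa=P_0-\tfrac18(1-\cos\kappa)I+\tfrac{\mathrm i}8\sin\kappa\,\operatorname{diag}(v),\qquad\kappa\in\tfrac{2\pi}L\mathbb Z\cap(-\pi,\pi].$$

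Here $I-P_0$ is the Laplacian of the weighted vertical path, and $|P_\kappa|\le P_0$ entrywise. With $J_w=\Pi_m$,

$$\sum_t\|(P^t-J)e_{(x,y)}\|^2=\frac1L\sum_t\|(P_0^t-J_w)e_y\|^2+\frac1L\sum_{\kappa\ne0}\sum_t\|P_\kappa^te_y\|^2.\tag{14}$$

A $(j+1)$-block contains at most $3\cdot2^{j-l}$ edges of level $l\le j$, and none of higher level. Its total resistance is therefore at most $C\rho_j$. By (1), applied to $P_0$, the first term of (14) is at most $C\rho_{m-1}/L\le C$.

Write $\mathcal E(f)=\langle f,(I-P_0)f\rangle$, where complex inner products are linear in the second argument. For $y,y'$ in the same $(j+1)$-block, the resistance bound gives the first of the following inequalities, and summation gives the second:

$$|f(y)-f(y')|^2\le C\rho_j\mathcal E(f),\qquad\|f-\Pi_{j+1}f\|^2\le C2^j\rho_j\mathcal E(f).\tag{15}$$

In the summation one uses, for each block, only the part of $\mathcal E(f)$ carried by its own edges.

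**2) A resolvent bound.** Let $|z|=1$, $\|f\|=1$ and $\lambda=\|(P_\kappa-z)f\|$. The number $\mu=\langle f,P_\kappa f\rangle$ satisfies $|\mu-z|\le\lambda$. Since $4P-3I$ is doubly stochastic, it also satisfies $|\mu-\frac34|\le\frac14$. Hence $1-2\lambda\le|\mu|^2\le1-\frac32(1-\operatorname{Re}\mu)$, and so

$$\mathcal E(f)+\tfrac18(1-\cos\kappa)\le\tfrac43\lambda,\qquad|\operatorname{Im}z|\le|\kappa|+\lambda.\tag{16}$$

For $|\kappa|>1$, this gives $\lambda\ge\lambda_\kappa:=c$.

Put $\kappa_j=2^{-j/2}/\rho_j$. Since $\kappa_0=1$ and $\kappa_m<2\pi/L$, every other nonzero frequency satisfies $\kappa_{j+1}<|\kappa|\le\kappa_j$ for some $j<m$. For this $j$, consider the identity

$$\operatorname{Im}\langle h_jf,(P_\kappa-z)f\rangle=\operatorname{Im}\langle h_jf,P_0f\rangle+\frac{\sin\kappa}8\sum_yh_jv|f|^2-\operatorname{Im}z\sum_yh_j|f|^2.\tag{17}$$

Its left-hand side has modulus at most $\sqrt2\lambda$.

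Write $p_y$ for the weight of $\{y,y+1\}$ and $\nabla$ for the forward difference. The function $h_j$ jumps only across edges of level at least $j$, on which $p_y\le C(j+1)^2/\rho_j$. Summation by parts and (16) give

$$|\operatorname{Im}\langle h_jf,P_0f\rangle|\le\sum_yp_y|\nabla h_j(y)|\,|f(y)|\,|\nabla f(y)|\le C(j+1)\sqrt{\lambda/\rho_j}.$$

In the last two sums of (17), replace $|f|^2$ by $|\Pi_{j+1}f|^2$. This function differs from $|f|^2$ by at most $2\|f-\Pi_{j+1}f\|$ in $\ell^1$. By (13), (15) and (16),

$$\Big|\sum_yh_jv|f|^2-\frac1{3(j+1)^2}\Big|+\Big|\sum_yh_j|f|^2\Big|\le C\sqrt{2^j\rho_j\lambda}.$$

We also have $|\sum_yh_j|f|^2|\le\sqrt2$ and $|\kappa|\sqrt{2^j\rho_j}\le\rho_j^{-1/2}$. Substituting these bounds into (17) yields

$$\frac{|\kappa|}{(j+1)^2}\le C\Big(\lambda+(j+1)\sqrt{\lambda/\rho_j}\Big).$$

Since $|\kappa|\rho_j\le1$, we conclude that

$$\lambda\ge\lambda_\kappa:=c\,\kappa^2\rho_j(j+1)^{-6}.$$

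We take $c\le1$, so that $\lambda_\kappa\le1$ in all cases.

**3) Decay.** Let $\|f\|=1$ and $N\ge1$. Put $\chi_t=\max\{0,\min(t,2N-t)\}$ and $u_t=\chi_tP_\kappa^tf$, with $u_t=0$ for $t<0$. Then $u_{t+1}-P_\kappa u_t=(\chi_{t+1}-\chi_t)P_\kappa^{t+1}f$ for $t\ge0$. Parseval's identity in $t$ and step 2 give

$$2N\ge\sum_t\|u_{t+1}-P_\kappa u_t\|^2\ge\lambda_\kappa^2\sum_t\|u_t\|^2\ge\tfrac13\lambda_\kappa^2N^3\|P_\kappa^{2N}f\|^2.$$

For $N=\lceil5/\lambda_\kappa\rceil$, the operator norm of $P_\kappa^{2N}$ is thus at most $1/2$. With $g=\sum_{t<4N}P_0^te_y$, it follows that

$$\sum_{t\ge0}\|P_\kappa^te_y\|^2\le\tfrac43\sum_{t<2N}\|P_0^te_y\|^2\le\tfrac43g(y).$$

**4) Summation.** If $|\kappa|>1$, then $g(y)\le4N\le C$. Otherwise let $j$ be as in step 2. The function $g$ is nonnegative with sum $4N$, so it is at most $4N2^{-j}$ somewhere in the $(j+1)$-block of $y$. Moreover, $\mathcal E(g)=\langle g,e_y-P_0^{4N}e_y\rangle\le g(y)$. By (15), $g(y)\le4N2^{-j}+\sqrt{C\rho_jg(y)}$, and therefore

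$$g(y)\le C\Big(\rho_j+\frac{2^{-j}(j+1)^6}{\kappa^2\rho_j}\Big).$$

For any $b>0$, at most $CbL$ nonzero frequencies satisfy $|\kappa|\le b$, and $\frac1L\sum_{|\kappa|>b}\kappa^{-2}\le C/b$. The frequencies with $\kappa_{j+1}<|\kappa|\le\kappa_j$ therefore contribute to (14) at most

$$C\Big(\rho_j\kappa_j+\frac{2^{-j}(j+1)^6}{\rho_j\kappa_{j+1}}\Big)\le C(j+1)^62^{-j/2+2aj}\le C(j+1)^62^{-j/10}.$$

This is summable in $j$. ∎

The proof of the second lower bound applies the slowly varying rotations of the Mermin–Wagner argument [13,21] in space and time together.

*Proof of Proposition 3.* We have $\|Q_i(t,k)-Q_j(t,k)\|^2=2k-2\langle Q_i(t,k),Q_j(t,k)\rangle$. Averaging over $\Xi_i(t-1)$ and $\Xi_j(t-1)$ shows that the expected inner product is at most $k\alpha^2$. This is the first bound.

For the second, condition on the seed and the initial state. Let $\varphi$ and $\varphi'$ be the densities of the sensor and actuator errors. The rotations and measurements up to time $t$ have the joint density

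$$\mathsf p=\prod_{s<t}\Big[\prod_{(a,b)}\varphi\big(\hat Q_{ab}(s,k)-Q_a^T(s)Q_b(s,k)\big)\prod_a\varphi'\big(U_a^T(s)Q_a^T(s)Q_a(s+1)\big)\Big].$$

Here $(a,b)$ runs over the directed edges of the grid, and the $U_a(s)$ are functions of the measurement variables only.

Fix $O\in\mathsf{SO}(d)$, and write $O=e^\Lambda$ with $\Lambda$ skew symmetric and $\|\Lambda\|\le\pi\sqrt d$. With $\operatorname{dist}$ denoting horizontal distance, let

$$\chi_a(s)=\max\Big\{0,\ 1-\frac{\log(1+\operatorname{dist}(a,i)+t-s)}{\log(1+r)}\Big\},\qquad O_a(s)=e^{\chi_a(s)\Lambda}.$$

Then $O_a(0)=I$, $O_i(t)=O$ and $O_j(t)=I$. Let $\mathsf p'$ be obtained from $\mathsf p$ by substituting $O_a(s)Q_a(s)$ for each $Q_a(s)$. By invariance of Haar measure, it is the density of the rotations $O_a^T(s)Q_a(s)$ together with the unchanged measurements.

We compute the relative entropy $\mathbb E\log(\mathsf p/\mathsf p')$ factor by factor. A sensor factor has its Gaussian mean shifted, and contributes at most $\|O_a(s)-O_b(s)\|^2/2\varepsilon^2$. In an actuator factor, the argument $\Xi_a(s)$ becomes $B\,\Xi_a(s)$, where $B$ is conjugate to $O_a^T(s)O_a(s+1)$ and independent of $\Xi_a(s)$. This contributes

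$$\alpha(d-\operatorname{tr}B)/\varepsilon^2\le\|O_a(s)-O_a(s+1)\|^2/2\varepsilon^2.$$

Thus each edge of the space-time grid contributes at most $C\varepsilon^{-2}$ times the squared increment of $\chi$ along it. There are at most $Cw(l+1)$ edges on which the smaller value of $\operatorname{dist}(a,i)+t-s$ is $l$. Their increments are at most $1/((l+1)\log(1+r))$, and vanish for $l\ge r$. The relative entropy is therefore at most $Cw/(\varepsilon^2\log r)$. By Pinsker's inequality,

$$\big|\mathbb E\langle Q_i(t,k),Q_j(t,k)\rangle-\mathbb E\langle O^TQ_i(t,k),Q_j(t,k)\rangle\big|\le C\sqrt{\frac w{\varepsilon^2\log r}}.$$

Averaging $O$ over Haar measure removes the second expectation. ∎

## 7 Conclusions

The QR-factorization controller was designed to remove the topological obstacles to synchronization. We have shown that, in discrete time and under Assumptions 1–3, it also tolerates noise as well as linear consensus does, up to a constant factor. The guarantee holds from every initial state and for every pair of agents, uniformly in the size of the network. Under weak standard noise, suitable directed weights keep a planar grid aligned with an accuracy of optimal order, whereas no controller keeps arbitrarily long rings aligned.

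The proof relies on unbiased errors with a common factor $\alpha$, on exact auxiliary variables, and on doubly stochastic weights. Biased errors, continuous time and graphs that are only quasi-strongly connected are not covered. For cylinders, the width at which Problem 1 becomes solvable lies between $\log L$ and $\exp(O(\sqrt{\log L}))$, and we have not determined it.
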